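# Superlinear lower bounds for derivative-free methods for solving sparse monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many evaluations of single equations are needed to solve a Lipschitz continuous, strongly monotone system of $n$ equations with a known sparsity pattern. A nearly linear number of oracle calls suffices for sparse linear systems, and for minimizing sums of low-dimensional convex functions that can be evaluated separately. We prove that this fails for general sparse monotone systems. For infinitely many $n$, every randomized method needs $n\exp(c\sqrt{\ln n})$ evaluations when each equation has at most a (large) constant number of unknowns, and $n^{1+c}$ evaluations when it has polylogarithmically many. Here $c>0$ is an absolute constant, and the condition number and the reciprocal accuracy are quasi-polynomial in $n$. The bounds hold for gradient systems and allow unlimited storage and arithmetic.

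*MSC:* 65H10; 90C25; 68Q17

*Keywords:* Monotone equation; Derivative-free method; Sparsity; Lower bound

## 1. Introduction

This paper concerns the cost of solving

$$F(x)=0 \tag{1.1}$$

from function values alone, where $F:\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous and satisfies $(F(x)-F(y))^T(x-y)\ge0$ for all $x,y$.

Derivative-free methods for (1.1) are intended for large $n$. Many rest on the hyperplane projection of Solodov and Svaiter [1]. Yan, Peng and Li [2] paired it with modified Hestenes–Stiefel directions and obtained globally convergent methods that need little storage and admit nonsmooth $F$. Large systems are usually sparse, as are three of the four test problems in [2], but these methods make no use of that fact. We ask how much any method could gain from it. We count evaluations of single components $F_i$, so one evaluation of $F$ costs $n$.

Let $\kappa$ bound the condition number and the reciprocal accuracy. Cutting-plane methods solve (1.1) with $O(n^2\ln(n\kappa))$ component evaluations (see [3]). Two facts suggest that sparsity should reduce $n^2$ to about $n$. First, an affine equation in $\Delta$ known variables is determined by $\Delta+1$ evaluations; Curtis, Powell and Reid [4] exploited sparsity in a related way to estimate Jacobians. Second, Dong et al. [5] showed that a sum of convex Lipschitz functions of $d_1,d_2,\dots$ variables can be minimized with $\sum_jd_j$ oracle calls to its terms, up to a logarithmic factor. That theorem needs each term to be convex, which does not follow from convexity of the sum (see Griewank and Toint [6]).

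The standard lower bounds do not decide the question. Those based on explicit affine examples restrict the iterates to a span of earlier values [7,8]. Their extensions to arbitrary methods use a hidden rotation, which destroys sparsity [9,10]. We know of no earlier bound for sparse systems and arbitrary methods that exceeds $n$ by more than a polynomial in $\Delta$ and $\ln(n\kappa)$.

We show that no nearly linear method exists. For infinitely many $n$, with $\ln\kappa\le(\ln n)^{O(1)}$, every randomized method needs

- $n\exp(c\sqrt{\ln n})$ component evaluations if $\Delta$ is a sufficiently large constant (Theorem 3.1);
- $n^{1+c}$ component evaluations if $\Delta=(\ln n)^{18}$ (Theorem 3.2).

The hard systems are gradients of strongly convex functions. It follows that convexity of the terms in [5] cannot be replaced by strong convexity of their sum.

We start from a convex flow problem whose solution must be discovered in many consecutive stages. On its own, each stage would cost few evaluations. We then attach a network of auxiliary unknowns, with a random term $\psi(y)-\psi(y')$ on each link. These terms cancel when $y=y'$, but they conceal the flow problem from evaluations of single equations. The network is arranged so that every stage costs a substantial part of a full evaluation of $F$.

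Several tools come from elsewhere. The flow problem encodes pointer chasing [11]. Lemma 2.2 adapts the lossless condenser of Ta-Shma, Umans and Zuckerman [12], which uses the designs of Nisan and Wigderson [13]; a related question in discrete tomography is treated in [14]. Lemma 3.3 combines the interpolation device of Beaver and Feigenbaum [15] with the peeling argument used in Siegel's hash functions [16].

Section 2 constructs the equations. Section 3 proves the lower bounds, and Section 4 discusses their scope.

## 2. Hard equations and their properties

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|$ for the maximum norm, and $[j]=\{1,\dots,j\}$. We consider the following class.

**Assumption A.** (a) For all $x,y\in\mathbb R^n$,
$$(F(x)-F(y))^T(x-y)\ge\kappa^{-1}\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\|x-y\|,$$
and the zero of $F$ has norm at most $1$.

(b) Each $F_i$ depends on at most $\Delta$ variables, and each variable occurs in at most $\Delta$ components.

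A *method* is given $n$, $\kappa$ and the sparsity pattern. It chooses pairs $(i,x)$ adaptively, possibly at random, and receives the exact values $F_i(x)$. It *succeeds* if its output satisfies $\|F(x)\|\le1/\kappa$.

We use two families of parameters:

- **(I)** $k=2^{60}$, $r\to\infty$, $K=1$, $Q=D=k^{3r}$;
- **(II)** $k\to\infty$ through powers of $4$, $r=\lfloor k^{1/3}\rfloor$, $K=k^5$, $Q=k^8$, $D=k^{129}$.

In both families we put
$$M=kK,\qquad s=k^{2r},\qquad J=\lceil4\ln s\rceil,\qquad \Gamma=sD^rQ^{2M},$$
$$q=k^{r/2},\qquad h=2\log_2q,\qquad I=\lfloor q^{1/10}/h\rfloor,\qquad T=(I+1)h,$$
$$B=\lfloor (D/4)^r/4\rfloor,\qquad N=IB.$$
Here $I$ is the number of stages and $B$ is the cost of a stage. The dimension will satisfy
$$D^r\le n\le 13MrD^r. \tag{2.1}$$

All statements concern sufficiently late members of either family. In particular, $k\ge2^{60}$, $Q\ge8M$ and $\Gamma>\max\{N,2n\}$. The letter $C$ denotes absolute constants. A quantity is *moderate* if it is at most $\exp((\ln n)^C)$. For example, $\Gamma^{rJ}$ is moderate.

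### 2.1. A flow problem with a hidden path

Let $V=\mathbb R^6$, with points $y=(y_0,\bar y)\in\mathbb R\times\mathbb R^5$. By a volume argument, there are an absolute constant $c_0>0$ and unit vectors $\theta_\alpha\in\mathbb R^5$, $\alpha\in\mathbb F_q$, at mutual distances at least $3\sqrt\eta$, where $\eta=c_0q^{-1/2}$. The cones
$$\Omega_\alpha=\{y\in V:\ \theta_\alpha^T\bar y>(1-\eta)\|\bar y\|\}$$
are then disjoint.

Put $m=\lceil2T/\eta\rceil\le q$ and fix $A_0\subset\mathbb F_q$ of size $m$. Identify a string $e\in\{0,1\}^h$ with a line in $A_0\times\mathbb F_q$: its first half is the slope $\alpha(e)$, and its second half is the intercept. Each line has $m$ points, two lines share at most one point, and each point lies on exactly one line of each slope.

The unknowns $\lambda_{t,e}$, $t\in[T]$, describe a unit flow:
$$\lambda_{t,e}\ge0,\qquad \lambda_{t,v0}+\lambda_{t,v1}=\lambda_{t-1,0v}+\lambda_{t-1,1v}\quad(v\in\{0,1\}^{h-1}), \tag{2.2}$$
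where $\lambda_{0,\cdot}$ is the indicator of the zero string. For every layer $t$ and point $a$ there is also an unknown $y_{t,a}\in V$, called a *source*, subject to
$$y_{t,a}=\sum_{e\ni a}\lambda_{t,e}\,(1,\theta_{\alpha(e)}). \tag{2.3}$$

To make (2.3) sparse, give each $\lambda_{t,e}$ a chain of $m$ equal copies, one for each of its points, and form each sum through a chain of partial sums. Every scalar equation then has boundedly many unknowns, and every unknown occurs boundedly often. Let $\Pi$ be the sum of the squared residuals of these equations and the squared negative parts of the $\lambda_{t,e}$. There are at most $q^3\le D^r$ unknowns, and $Tmq\le k^r$ sources.

Let $\varepsilon=q^{-C_0}$, with $C_0$ fixed in Lemma 2.1, and let $\varepsilon_1=\varepsilon^2/n$. Define
$$\tilde g(y)=\max\{0,\ \|\bar y\|-y_0,\ 3\|y\|-6\},\qquad \tilde g_\alpha(y)=\max\{\tilde g(y),\ \theta_\alpha^T\bar y-(1-\eta)y_0-\varepsilon\}.$$
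Let $g$ and $g_\alpha$ be their convolutions with a smooth radial probability density scaled to radius $\varepsilon_1$. They are convex and exceed $\tilde g$ and $\tilde g_\alpha$ by amounts in $[0,3\varepsilon_1]$. Their derivatives of order $j=1,2,3$ are bounded by $C\varepsilon_1^{1-j}$.

Put $\beta_\alpha=g_\alpha-g$. Where $\tilde g_\alpha\ne\tilde g$, we have $\|y\|<3.8$ and $\theta_\alpha^T\bar y-(1-\eta)\|\bar y\|>\varepsilon$. Hence
$$\operatorname{supp}\beta_\alpha\subset\{\|y\|\le4\},\qquad \operatorname{supp}\beta_\alpha+\{\|y\|\le\varepsilon/4\}\subset\Omega_\alpha. \tag{2.4}$$

The hidden data are bits $b=(b_1,\dots,b_T)$, with $b_t=0$ for $t\le0$. Let $e_t=(b_{t-h+1},\dots,b_t)$, and let $\bar e_t$ be $e_t$ with its last bit reversed. These two lines are parallel. For $0\le t'\le T$ and a source $v=(t,a)$, set
$$g_v^{t'}=\begin{cases}g_{\alpha(\bar e_t)},& t\le t'\text{ and }a\in\bar e_t,\\ g,&\text{otherwise}.\end{cases}$$
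Thus the first $t'$ wrong turns from the path $e_1,e_2,\dots$ are penalized.

**Lemma 2.1.** *Let $C_0$ be a sufficiently large absolute constant.*

(a) *There is a point with coordinates in $[-1,1]$ at which $\Pi=0$ and $g_v^T(y_v)\le3\varepsilon_1$ for all sources $v$.*

(b) *If $\Pi+\sum_vg_v^T(y_v)\le9\varepsilon^2$, then $\lambda_{T,e_T}\ge0.9$ and $\lambda_{T,e}\le0.1$ for $e\ne e_T$.*

**Proof.** For (a), send the unit flow along the path. Each source equals $0$ or some $(1,\theta_\alpha)$, and the sources on $\bar e_t$ equal $0$.

For (b), let $\varepsilon'$ denote quantities of size at most $q^C\varepsilon$, with $C$ independent of $C_0$. Relations (2.2) and (2.3) hold up to $\varepsilon'$, and each layer carries flow $1+\varepsilon'$. Put $w_t=1-\lambda_{t,e_t}$. By (2.2),
$$\lambda_{t,e_t}+\lambda_{t,\bar e_t}\ge1-w_{t-1}-\varepsilon'.$$
So the other lines of layer $t$ carry total absolute flow at most $w_{t-1}+\varepsilon'$.

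At each of the $m$ sources on $\bar e_t$ we have $\theta_{\alpha(\bar e_t)}^T\bar y-(1-\eta)y_0\le2\varepsilon$. Add these inequalities and substitute (2.3). The line $e_t$ does not occur. Each line other than $\bar e_t$ occurs at most once, with a coefficient of size at most $2$. Therefore $m\eta\lambda_{t,\bar e_t}\le2w_{t-1}+\varepsilon'$, and
$$w_t\le(1+1/T)w_{t-1}+\varepsilon'.$$
Since $w_0=0$, we get $w_T\le q^C\varepsilon$. This proves (b). $\square$

### 2.2. The network

Let $\mathcal U$ be the space of $V$-valued polynomials in one variable of degree less than $M$, with coordinates $u(1),\dots,u(M)$. Splitting these into $k$ blocks gives *input maps* $\iota_1,\dots,\iota_k:\mathcal U\to V^K$. Tuples $S_1,\dots,S_D\in[Q]^K$ define *output maps*
$$\pi_iu=(u(p))_{p\in S_i}\in V^K.$$
For interpolation from at most $2M$ points of $[Q]$ to a point of $[Q]$, the absolute values of the Lagrange weights sum to at most $Q^{2M}$. In particular, $|\pi_iu|\le\Gamma|u|$.

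Given a finite set $X\subset\mathcal U$ and a scale $\sigma>0$, call $u\in X$ *isolated* if $|u-u'|>\Gamma\sigma$ for all other $u'\in X$. Say that $u$ *collides* on output $i$ if $|\pi_i(u-u')|\le\sigma$ for some other $u'\in X$.

**Lemma 2.2.** *The tuples can be chosen with the following properties.*

(a) *Every $p\in[Q]$ is the first entry of exactly $D/Q$ tuples.*

(b) *For every $\sigma>0$ and every $X$ with $\#X\le s$, there are at most $D\,\#X/(20J)$ pairs $(u,i)$ such that $u$ is isolated and collides on $i$.*

**Proof.** In family (I), take $S_i=(i)$. By interpolation, an isolated point collides with a given other point on fewer than $M$ outputs. Since $Ms\le D/(20J)$, both claims follow.

In family (II), put $a=8\log_2k$ and identify $[Q]$ with $\{0,1\}^a$. Two random functions $[a]\to[16]$ agree in at least $a/2$ places with probability at most $2^a16^{-a/2}=k^{-8}$. So there are functions $w_1,\dots,w_k$, any two of which agree in at most $a/2$ places.

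For a bit array $\tau$ on $[a]\times[16]$, let $p_j(\tau)\in\{0,1\}^a$ be its restriction to the graph of $w_j$. Index the outputs by the $k2^{16a}=D$ pairs $i=(j,\tau)$, and put
$$S_i'=\{p_l(\tau'):\ l<j,\ \tau'=\tau\text{ outside the graph of }w_j\}.$$
This set has at most $(k-1)k^4<K$ elements. Let $S_i$ list $p_j(\tau)$ and then $S_i'$, padded by repetition. Then (a) holds.

For $p\in[Q]$, join two of the values $u(p)$, $u\in X$, if their distance is at most $\sigma$. Let $X_p(u)$ be the connected component of $u(p)$. Choose $u$ uniformly from $X$. For each $\tau$, the chain rule for entropy gives
$$\sum_j\operatorname{Ent}(X_{p_j}\mid X_{S'_{(j,\tau)}})\le\sum_j\operatorname{Ent}(X_{p_j}\mid X_{p_1},\dots,X_{p_{j-1}})\le\ln s.$$
For fixed $j$ and uniform $\tau$, the point $p_j(\tau)$ is uniform and independent of $S'_{(j,\tau)}$. Hence the mean of $\operatorname{Ent}(X_p\mid X_{S_i'})$ over independent uniform $i$ and $p$ is at most $(\ln s)/k$.

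Now draw $u'$ uniformly from the points of $X$ with the same $X_{S_i'}$ as $u$. Two independent samples from a distribution differ with probability at most its entropy, so
$$\Pr\{X_p(u)\ne X_p(u')\}\le(\ln s)/k.$$
Suppose $u$ is isolated and collides on $i$. Then $u'\neq u$ with probability at least $1/2$. In that case $X_p(u)=X_p(u')$ for fewer than $M\le Q/2$ values of $p$, because this equality implies $|u(p)-u'(p)|\le s\sigma$. The fraction of such pairs $(u,i)$ is therefore at most $4(\ln s)/k\le1/(20J)$. $\square$

For $0\le l\le r$, the *wires* of level $l$ are indexed by $[D]^l\times[k]^{r-l}$. For $1\le l\le r$, the *gates* of level $l$ are indexed by $(\mathbf i,\mathbf j)\in[D]^{l-1}\times[k]^{r-l}$. Such a gate has input wires $(\mathbf i,j,\mathbf j)$, $j\in[k]$, of level $l-1$, and output wires $(\mathbf i,i,\mathbf j)$, $i\in[D]$, of level $l$.

Each source starts its own wire of level $0$, and unused wires of that level are deleted. Each wire of level $r$ ends in its own *sink*, an unknown in $V^K$. The descendants of any one source form a $D$-ary tree.

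A gate of level $l$ consists of a chain of $\Lambda_l=D(D/k)^{r-l}$ *copies*, each an unknown in $\mathcal U$. Input $j$ is attached to copy $j$, and output $i$ to copy $i$. Sources, sinks and copies are called *nodes*. Wires and pairs of consecutive copies are called *links*.

A link $L$ from node $v$ to node $v'$ has two values, $P_Lx_v$ and $P'_Lx_{v'}$. On a wire, the map is $y\mapsto(y,0,\dots,0)$ at a source, $\iota_j$ at an input, $\pi_i$ at an output, and the identity at a sink. Between copies both maps are the identity.

Each level has $D^r$ copies, which gives (2.1). Every node meets at most four links, so there are at most $2n$ links.

### 2.3. The equations

The next lemma allows an arbitrary smooth function to be placed on a link without losing convexity.

**Lemma 2.3.** *Let $P\ge1$ and $0<\mu\le1$. In every dimension there is a smooth function $\Psi(y,y')$, with Hessian bounded by a polynomial in $P/\mu$, such that $\Psi(y,y)\le\mu$ for $\|y\|\le P$ and the following holds. If $\psi$ is supported in $\{\|y\|\le P\}$ and its derivatives of orders $1,2,3$ have norm at most $P$, then*
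$$\Psi(y,y')+\psi(y)-\psi(y')$$
*is convex and at least $-\mu$.*

**Proof.** Put $\vartheta=\mu/(100P^6)$, $E=12P^4/\vartheta$ and $d=y'-y$. Define
$$\phi=\sqrt{\vartheta^2+\|d\|^2}+\vartheta\sqrt{1+\|y\|^2}+\vartheta\sqrt{1+\|y'\|^2},\qquad \Psi=E\|d\|^2+E\big(\sqrt{1+\phi^2}-1\big).$$
Then $\Psi$ is convex, with Hessian at most $CE/\vartheta$. For $\|y\|\le P$ we have $\Psi(y,y)\le8E\vartheta^2P^2\le\mu$. The lower bound follows from $E\|d\|^2-P\|d\|\ge-\mu$.

By symmetry, convexity needs checking only where $\|y\|\le P$. Let $t=\min\{1,\max\{\|d\|,\vartheta\}\}$. In the direction $(a,a+a')$, the second derivative of $\Psi$ is at least
$$2E\|a'\|^2+E\frac{\phi}{\sqrt{1+\phi^2}}\frac{\vartheta\|a\|^2}{(1+P^2)^{3/2}}\ge2E\|a'\|^2+3Pt\|a\|^2.$$
That of $\psi(y)-\psi(y')$ is at least
$$-2Pt\|a\|^2-2P\|a\|\|a'\|-P\|a'\|^2\ge-(2Pt+P^2/E)\|a\|^2-2E\|a'\|^2.$$
Since $P^2/E\le Pt$, their sum is nonnegative. $\square$

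Fix a smooth function $\chi$, supported in $[-1,1]$, whose integer translates sum to $1$. For a point $z$ of the grid of spacing $\ell$, put $\chi_{\ell,z}(y)=\prod_j\chi((y_j-z_j)/\ell)$. Let $\mathcal T_z\beta$ denote the Taylor polynomial of degree two of $\beta$ at $z$.

**Construction 2.1.**

*Step 0.* Set
$$R=\Gamma^{r+1},\qquad\mu=\frac{\varepsilon^2}{nR^2},\qquad A=\frac{\Gamma^{rJ+9}}{\varepsilon_1^2},$$
$$\delta_l=(\mu/A)^4\,\Gamma^{-3Jl}\quad(0\le l\le r),\qquad \ell_0=\delta_0/4,\qquad\ell=\delta_r/(4\Gamma).$$

*Step 1.* For each link $L$, let $\psi_L$ be $A$ times a linear combination of the functions $\chi_{\ell,z}(y)\,y^\gamma$. Here $|z|\le4\Gamma R$, and $y^\gamma$ ranges over the monomials of degree at most two.

*Step 2.* For each source $v$, let $\omega_v$ be $A$ times a linear combination of the functions
$$\chi_{\ell_0,z}\,(\beta_\alpha-\mathcal T_z\beta_\alpha),\qquad \ell_0^3\,\chi_{\ell_0,z}(y)\,((y-z)/\ell_0)^\gamma, \tag{2.5}$$
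where $|z|\le5$, $\alpha\in\mathbb F_q$, and the monomials again have degree at most two.

*Step 3.* Let the vector $\xi$ of all coefficients in Steps 1 and 2 be standard Gaussian. Let $b$ be uniform and independent of $\xi$.

*Step 4.* For each node $v$, put
$$G_v(u)=\sum_{L\text{ leaving }v}\psi_L(P_Lu)-\sum_{L\text{ entering }v}\psi_L(P'_Lu).$$
Let $\zeta(u)$ be a smooth radial cutoff, equal to $1$ for $\|u\|\le2R$ and to $0$ for $\|u\|\ge3R$. For $0\le t\le T$, define
$$
\begin{aligned}
f_t(x)={}&\Pi(x)+\mu\|x\|^2+\sum_{L:v\to v'}\Psi(P_Lx_v,P'_Lx_{v'})+\sum_{\text{nodes }v}W(x_v)\\
&+\sum_{\text{nodes }v}(\zeta G_v)(x_v)+\sum_{\text{sources }v}(g_v^t+\omega_v)(x_v).
\end{aligned}\tag{2.6}
$$

It remains to specify $\Psi$ and $W$. Call $\xi$ *regular* if the coefficients of Step 1 have mean absolute value at most $100$, and those of Step 2 all have size at most $\ell_0^{-1/2}$. Step 2 has fewer than $\ell_0^{-7}$ coefficients. By Markov's inequality and the Gaussian tail bound, $\xi$ is regular with probability at least $0.98$.

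Each function in (2.5) has $C^2$ norm at most $C\varepsilon_1^{-2}\ell_0$, and at most $Cq$ of their supports meet at a point. For regular $\xi$, therefore,
$$\|\omega_v\|_{C^2}\le CAq\varepsilon_1^{-2}\ell_0^{1/2}\le\mu.$$

Step 1 has a moderate number of functions, each with moderate support and $C^3$ norm. So there is a moderate $P\ge R$ such that, for all regular $\xi$, each $\psi_L$ satisfies the hypotheses of Lemma 2.3 and each $(1-\zeta)G_v$ has Hessian norm at most $P$.

Take $\Psi$ from Lemma 2.3. Let $W(u)=Pw(\|u\|^2)$, where $w$ is smooth, $0\le w''\le C/R^2$, $w=0$ on $(-\infty,R^2]$, and $w'=1$ on $[2R^2,\infty)$. The first line of (2.6) then depends on neither $\xi$ nor $b$.

**Lemma 2.4.** *There are moderate numbers $S$, $E_0$, $\kappa$, independent of $\xi$ and $b$, such that for regular $\xi$ the map*
$$F(x)=\nabla f_T(Sx)/(E_0S)$$
*satisfies Assumption A with $\Delta=30M$ and a fixed sparsity pattern. If $\|F(x)\|\le1/\kappa$, then the largest coordinate $\lambda_{T,e}$ of $x$ is the one with $e=e_T$.*

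**Proof.** Write $\zeta G_v=G_v-(1-\zeta)G_v$ and distribute the $G_v$ over the links. Each link then carries a convex function that is at least $-\mu$, by Lemma 2.3. Each node carries $W-(1-\zeta)G_v$. This function is convex and vanishes for $\|u\|\le R$, so it is nonnegative. Since $\|\omega_v\|_{C^2}\le\mu$, the function $f_T$ is $\mu$-strongly convex. Its gradient has a moderate Lipschitz constant $E_0$.

A node has at most $6M$ coordinates and four neighbours, and $\Pi$ couples each unknown to boundedly many others. This gives the sparsity bound.

Extend the point of Lemma 2.1(a) through the network so that the two values of every link agree, with unused inputs set to zero. All node vectors and link values have norm at most $R$. At this point
$$f_T\le\mu nR^2+3n\varepsilon_1+3n\mu\le5\varepsilon^2.$$
Hence the minimizer $x^*$ satisfies
$$\Pi(x^*)+\sum_vg_v^T(x_v^*)+\mu\|x^*\|^2\le5\varepsilon^2+3n\mu\le9\varepsilon^2.$$
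Thus $\|x^*\|\le S:=\mu^{-1/2}$, and Lemma 2.1(b) applies to $x^*$. Take $\kappa=4E_0S/\mu$. Then $\|F(x)\|\le1/\kappa$ implies $\|Sx-x^*\|\le1/4$, which gives the last claim. $\square$

## 3. Lower bounds

From now on we omit the rescaling in Lemma 2.4. Consider an evaluation of $\partial_if_t(x)$. If coordinate $i$ belongs to a node $v$ and $\|x_v\|\le3R$, call $x_v$ a *probe* at $v$. Apart from known terms, the answer is a partial derivative of $\zeta G_v$ at the probe, or of $\zeta G_v+g_v^t+\omega_v$ if $v$ is a source. The answers to all other evaluations are independent of $\xi$, $b$ and $t$.

### 3.1. Concealing a penalty

Fix a sequence of at most $N$ evaluations. Call the last $B$ of them *new* and the others *old*. We will show that, for most $\alpha$, adding $\beta_\alpha$ at a source has the same effect on all answers as a very small change of $\xi$. The exceptional $\alpha$ will be determined by the old evaluations alone.

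To describe the exceptions, we attach a finite set $Z_w\subset V^K$ of *marks* to each wire $w$, working back from the sinks. At level $r$, let $Z_w$ be the set of old probes at the sink if there are at most $I$ of them. Otherwise let $Z_w$ be empty.

Consider a gate of level $l$ whose output wires have marks $Z_1,\dots,Z_D$. Put
$$\rho_j=\delta_l\Gamma^{3j},\qquad\sigma_j=10\Gamma\rho_j,\qquad H_0=\emptyset,$$
so that $\rho_J=\delta_{l-1}$. For $j=0,\dots,J-1$, say that output $i$ *covers* $u\in\mathcal U$ in round $j$ if $\pi_iu$ is within $\sigma_j$ of $Z_i\cup\pi_iH_j$. Call $u$ *$j$-heavy* if at least $D/4$ outputs cover it.

Form $H_{j+1}$ from $H_j$ by adding $j$-heavy points, one at a time, at distance at least $3\Gamma\sigma_j$ from all points already present, until none remains. The candidates form a compact set, and we take the lexicographically first. Finally, give the input wire with map $\iota$ the marks $\iota H_J$.

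**Lemma 3.1.** *This construction terminates, and a wire of level $l$ has at most $5^{r-l}I$ marks.*

**Proof.** We argue by downward induction. Suppose each output of a gate of level $l$ has at most $\nu=5^{r-l}I$ marks. If the construction reaches $\nu'=5\nu+1\le s$ points, stop it there. There are at least $\nu'D/4$ pairs $(u,i)$ such that $i$ covers $u$ in the round in which $u$ was added.

A point added in round $j$ is isolated, at scale $2\sigma_j$, in the set present when that round ends or is stopped. By Lemma 2.2(b), summed over the rounds, at most $\nu'D/20$ of the pairs are collisions in these sets.

For each remaining pair, $\pi_iu$ is within $\sigma_j$ of a mark in $Z_i$. No mark serves two such pairs, since the later pair would then be a collision. Thus $\nu'D/4\le\nu'D/20+\nu D$, which contradicts $\nu'>5\nu$. $\square$

Call a gate *crowded* if each of its copies has more than $s$ probes. A wire of level $r$ is *bad* if its sink has a new probe or more than $I$ old probes. A wire of lower level is *bad* if the gate it enters is crowded or has at least $D/4$ bad outputs.

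**Lemma 3.2.** *No wire of level $0$ is bad.*

**Proof.** Give each wire of level $l$ the weight $(4/D)^l$. Suppose a wire of level $0$ is bad. Repeatedly replace each bad wire that enters an uncrowded gate by the bad outputs of that gate. The total weight does not decrease. We obtain distinct bad wires of total weight at least $1$, each of which has level $r$ or enters its own crowded gate.

At most $2B$ wires of level $r$ are bad, and their total weight is at most $1/2$. A crowded gate of level $l$ has more than $s\Lambda_l\ge sD^{r-l+1}k^{-r}$ probes. So the remaining wires have total weight at most
$$\frac{N(4k)^r}{sD^r}\le\frac{Ik^r}{4s}<\frac12.$$
This is a contradiction. $\square$

For a wire $w$, let $Y_w\subset V^K$ be the set of images on $w$ of the probes at its two ends. At a gate we include the probes of all copies. Then $\#Y_w\le N$.

A *field* $\varphi$ on $w$ assigns to each $y\in Y_w$ a polynomial $\varphi[y]$ on $V$ of degree at most two. We regard $\varphi[y]$ as a function of the first component of $V^K$. Let $\|\varphi\|$ be the largest sum of absolute values of the coefficients of these polynomials.

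A field on a wire of level $l$ is *admissible* if

- $\varphi[y]=\varphi[y']$ whenever $|y-y'|\le\delta_l$;
- $\varphi[y]=0$ whenever $y$ is within $\delta_l$ of $Z_w$;
- $\varphi=0$ if $w$ is bad.

The following lemma passes a field through a gate.

**Lemma 3.3.** *Let $\varphi$ be an admissible field on an input wire, with map $\iota$, of a gate of level $l$. Let $U$ be the set of probes at a least probed copy of the gate. There are admissible fields $\varphi_i$ on the outputs, with $\|\varphi_i\|\le\Gamma^J\|\varphi\|$, such that for every $u\in U$,*
$$\sum_{i=1}^D\varphi_i[\pi_iu]\circ\pi_i=\varphi[\iota u]\circ\iota \tag{3.1}$$
*as polynomials on $\mathcal U$.*

**Proof.** We may assume that the input wire is not bad. Then $\#U\le s$, and fewer than $D/4$ outputs are bad.

*Removing the points.* We use rounds $j=0,\dots,J-1$. At the start of round $j$, the remaining points are divided into groups, each within $\rho_j$ of its centre. Initially every point is its own centre.

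Apply Lemma 2.2(b) to the centres at scale $\sigma_j$. Remove every group whose centre is isolated and collides on at most $D/4$ outputs. Call a removed group *frozen* if its centre is $j$-heavy, and *peeled* otherwise. The isolated centres that remain make up at most a quarter of all centres.

Join two nonisolated centres if their distance is at most $\Gamma\sigma_j$. Every vertex of this graph has a neighbour. Colour a spanning forest with two colours and keep the smaller colour class. Merge each group of the other class into an adjacent kept group. The new radii are at most $\rho_j+\Gamma\sigma_j\le\rho_{j+1}$.

Each round multiplies the number of centres by at most $3/4$, so none remains after $J$ rounds. A point frozen in round $j$ lies within $\rho_j+3\Gamma\sigma_j\le\rho_{j+1}$ of $H_{j+1}$. In particular, all frozen points lie within $\delta_{l-1}$ of $H_J$, and the right side of (3.1) is zero for them.

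*Constructing the fields.* Start with $\varphi_i=0$ and treat the rounds in decreasing order. Each correction in round $j$ will have equal values at points of distance at most $\rho_j$.

Consider a group peeled in round $j$, with centre $c$. Its images on each wire have diameter at most $2\Gamma\rho_j\le\rho_{j+1}$. So the residual of (3.1), after the later rounds have been treated, is the same polynomial for all its members. It is a sum of at most $D+1$ terms of the form $u\mapsto\phi(u(p))$, with $p\in[Q]$ and $\deg\phi\le2$.

More than $D/4$ outputs are not bad, do not cover $c$, and have no collision of $c$. By Lemma 2.2(a), we can select $2M$ of them with distinct first entries $p_1,\dots,p_{2M}$. Since $p\mapsto\phi(u(p))$ has degree less than $2M$, Lagrange interpolation gives
$$\phi(u(p))=\sum_{a=1}^{2M}L_a(p)\,\phi(u(p_a))\qquad\text{for all }u\in\mathcal U.$$
The residual is thus a sum of polynomials of degree at most two, one on each selected output.

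On each selected output $i$, add its polynomial to $\varphi_i[y]$ for all $y$ with $|y-\pi_ic|\le t_i$. Choose $t_i\in[\Gamma\rho_j,2\Gamma\rho_j]$ so that no point in the domain of $\varphi_i$ has distance from $\pi_ic$ in $(t_i,t_i+\rho_j]$. This is possible because there are at most $N<\Gamma$ points. The correction then has equal values at points of distance at most $\rho_j$. It vanishes within $\delta_l$ of $Z_i$, since $i$ does not cover $c$.

Now (3.1) holds for the group. Every other point present at the start of round $j$ has its image farther than $\sigma_j-\Gamma\rho_j>t_i$ from $\pi_ic$. The same is true of every previously frozen point, since it lies within $\rho_j$ of $H_j$. Hence no frozen point and no group already treated is affected. At the end, (3.1) holds on all of $U$.

Corrections made in the same round on the same output have disjoint supports. So each round multiplies $\max\{\|\varphi\|,\max_i\|\varphi_i\|\}$ by at most $1+(D+1)Q^{2M}\le\Gamma$. $\square$

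Call $\alpha$ *exposed* at a source if some mark on its wire has its first component in $\Omega_\alpha$. This depends only on the old evaluations. By Lemma 3.1, at most $5^rI$ slopes are exposed at each source.

**Lemma 3.4.** *Suppose $\alpha$ is not exposed at the source $v$. There is a vector $\hat\xi$ with $\|\hat\xi\|\le1/\Gamma$ such that adding $\hat\xi$ to $\xi$ changes $\zeta G_v+\omega_v$ by $\beta_\alpha$ near every probe at $v$, and leaves the corresponding function unchanged near every probe at every other node.*

**Proof.** Let $w$ be the wire of $v$. Join the first components of two points of $Y_w$ when their distance is at most $\delta_0$. Choose a representative $c$ in each connected component, and put $\varphi[y]=\mathcal T_c\beta_\alpha$ on that component. Components have diameter at most $N\delta_0$. By (2.4) and Lemma 3.2, $\varphi$ is admissible. Also $\|\varphi\|\le C/\varepsilon_1$.

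Apply Lemma 3.3 down the tree of descendants of $w$, and put zero fields on all other wires. At a sink the field vanishes at all probes, because either the wire is bad or all these probes are marks.

Next consider a gate of the tree, with least probed copy $j^*$. For a probe $u$ at any of its copies, let $E_j[u]$ be the signed sum of the wire polynomials attached to copy $j$, composed with their maps as in Step 4. To the link from copy $j$ to copy $j+1$ assign
$$-\sum_{j'\le j}E_{j'}[u]\quad\text{if }j<j^*,\qquad\sum_{j'>j}E_{j'}[u]\quad\text{if }j\ge j^*.$$
The signed sum over all links of a copy is now zero at its probes. For $j\ne j^*$ the sum telescopes, and for $j=j^*$ we use (3.1).

On every link, points at distance at most $4\ell$ have been assigned the same polynomial. For each grid point $z$ within $2\ell$ of such a point, multiply that polynomial by $\chi_{\ell,z}$. The sum over $z$ is a function of the form in Step 1, and it equals the assigned polynomial near each point. We take it as the change of $\psi_L$.

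It remains to supply $\beta_\alpha-\mathcal T_c\beta_\alpha$ near the probes at $v$. This function vanishes near any probe at which $\zeta$ is not locally $1$. For each point $z$ of the grid of spacing $\ell_0$ within $2\ell_0$ of a probe at $v$, the representative $c$ is well defined. Add to $\omega_v$ the function
$$\chi_{\ell_0,z}(\beta_\alpha-\mathcal T_z\beta_\alpha)+\chi_{\ell_0,z}(\mathcal T_z\beta_\alpha-\mathcal T_c\beta_\alpha).$$
It is zero if $|z|>5$. Otherwise, since $|z-c|\le CN\ell_0$, Taylor's theorem expresses it in the functions (2.5) with coefficients of size at most $CN^3\varepsilon_1^{-2}$.

Adding the absolute values of all coefficients gives
$$A\|\hat\xi\|\le CN^4\varepsilon_1^{-2}+2n\cdot N5^{6M}\cdot(D+1)\Gamma^2\cdot C\Gamma^{rJ}\varepsilon_1^{-1}\le A/\Gamma.\qquad\square$$

### 3.2. Number of evaluations

The vector $\hat\xi$ depends on the evaluations, which are chosen adaptively. The next lemma deals with this dependence.

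**Lemma 3.5.** *Let $\xi$ be standard Gaussian. Under hypothesis $j\in\{0,1\}$, let a query $z$ be answered by $a_z^T\xi+c_j(z)$. Call a sequence of queries* concealed *if some $\hat\xi$ with $\|\hat\xi\|\le\tau$ satisfies $a_z^T\hat\xi=c_1(z)-c_0(z)$ for all its queries. For a deterministic adaptive method with a fixed number of queries, the total variation distance between the two laws of the answers is at most*
$$\tau+\Pr\nolimits_1\{\text{the queries are not concealed}\}.$$

**Proof.** Halt the method just before it receives the answer to the first query that makes the sequence unconcealed. Let $\hat\xi$ conceal the answered queries, and let $a_t'$ be the part of $a_{z_t}$ orthogonal to its predecessors.

Given the earlier answers, the $t$th answer is Gaussian with variance $\|a_t'\|^2$ under both hypotheses. The means differ by $a_t'^T\hat\xi$, so the laws coincide if $a_t'=0$. By Bessel's inequality, the conditional relative entropies sum to at most $\tau^2/2$ along every run.

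The chain rule and Pinsker's inequality bound the distance between the halted runs by $\tau/2$. Splitting any event according to whether the method halts completes the proof. $\square$

**Lemma 3.6.** *No method with at most $N$ component evaluations succeeds with probability at least $1/2$ on every map of Lemma 2.4.*

**Proof.** Suppose such a method exists. Run it for exactly $N$ evaluations on the random function $f_T$, whether or not $\xi$ is regular. By Lemma 2.4, it identifies $e_T$ with probability at least $0.49$. After fixing its random choices, we may assume that it is deterministic.

For $0\le i\le I$, let $d_i$ be the total variation distance between the joint laws of $b$ and the first $iB$ answers under $f_{ih}$ and under $f_T$. Then $d_0=0$.

Fix $i\ge1$ and regard the first $(i-1)B$ evaluations as old. Call a line $e$ of layer $t$ *exposed* if $\alpha(e)$ is exposed at some source $(t,a)$ with $a\in e$. A point and a slope determine a line, so at most $mq5^rI$ of the $q^2$ lines of a layer are exposed. Let $\mathcal E_i$ be the event that $\bar e_t$ is exposed for some $t>ih$.

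Under $f_{(i-1)h}$, the old evaluations depend only on $\xi$ and $b_1,\dots,b_{(i-1)h}$. For $t>ih$, the line $\bar e_t$ is uniform and independent of these. Hence, under $f_T$,
$$\Pr(\mathcal E_i)\le d_{i-1}+Tm5^rI/q.$$

The difference $f_T-f_{ih}$ is a sum of at most $Tm$ functions $\beta_\alpha$ at distinct sources. Outside $\mathcal E_i$, Lemma 3.4 applies to each of them. The sum of the resulting vectors conceals the first $iB$ evaluations with $\tau=Tm/\Gamma$. Apply Lemma 3.5 for each $b$ and average. We obtain
$$d_i\le d_{i-1}+Tm5^rI/q+Tm/\Gamma.$$
Since $m\le CT\sqrt q$ and $I\le T\le2q^{1/10}$, it follows that
$$d_I\le C5^rT^4q^{-1/2}\le C5^rk^{-r/20}\le C(5/8)^r.$$

Under $f_{Ih}$, the string $e_T$ is uniform and independent of all answers. So under $f_T$ the method identifies it with probability at most $2^{-h}+d_I$. This tends to zero, a contradiction. $\square$

We can now state the lower bound for bounded sparsity.

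**Theorem 3.1.** *There are absolute constants $\Delta$, $C$ and $c>0$ with the following property. For infinitely many $n$, there are a sparsity pattern and a number $\kappa\le\exp((\ln n)^C)$ such that any method that succeeds with probability at least $1/2$ on every gradient map with this pattern satisfying Assumption A needs, in the worst case, at least*
$$n\exp\big(c\sqrt{\ln n}\big)$$
*component evaluations.*

**Proof.** By (2.1) and $k\ge2^{60}$, both families satisfy
$$\frac Nn\ge\frac{k^{r/20}4^{-r}}{CMrh}\ge\frac{k^{r/60}}{CMr^2\ln k}. \tag{3.2}$$
In family (I), $\Delta=30M$ is constant and $\ln n=\Theta(r^2)$. The right side of (3.2) is at least $2^r/(Cr^2)$. The claim follows from Lemmas 2.4 and 3.6. $\square$

With polylogarithmic sparsity, the excess over $n$ becomes a power of $n$.

**Theorem 3.2.** *The statement of Theorem 3.1 holds with $\Delta=(\ln n)^{18}$ and with the lower bound $n^{1+c}$, where $c=10^{-4}$.*

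**Proof.** Use family (II). Here $n=k^{129r+O(1)}$, and (3.2) gives $N/n\ge k^{r/60-O(1)}\ge n^{c}$. Moreover,
$$30M=30k^6\le30(r+1)^{18}\le(\ln n)^{18}.$$
Apply Lemmas 2.4 and 3.6. $\square$

**Remark 3.1.** Lemma 3.4 matches functions on whole neighbourhoods of the probes. The same proof therefore applies when one oracle call returns the value and gradient of the part of (2.6) attached to one node. It also applies when the task is to reach $f_T(x)-\min f_T\le\mu/32$, since this forces $\|x-x^*\|\le1/4$.

Thus the nearly linear bound of [5] fails for strongly convex sums of low-dimensional nonconvex terms. The proof of Lemma 2.4 shows that $f_T$ even has a decomposition into convex terms of at most $12M$ variables. The nearly linear bound requires access to such terms, and their existence alone is not enough.

## 4. Concluding remarks

Theorem 3.1 excludes every general bound of the form $n\,(\ln(n\kappa))^{O(1)}$, even if the constants may depend arbitrarily on $\Delta$. Theorem 3.2 excludes every bound of the form $n^{1+o(1)}(\Delta\ln\kappa)^{O(1)}$. Both apply to all choices of search directions, line searches, projections and sparse Jacobian approximations.

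These are worst-case statements. We have not optimized the constants, and the hard systems have a specially built pattern and a quasi-polynomial bound on the condition number. They say nothing about banded or well-conditioned problems. We also do not claim that the bounds are tight. The proofs leave open the true exponent between $1+c$ and $2$, whether a power of $n$ is lost already for bounded $\Delta$, and whether polynomial $\kappa$ suffices.
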